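# Quasi-Newton Trust-Region Methods With Linear Equality Constraints: Convergence Under a Curvature-Product Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Brust, Marcia, and Petra analyzed two limited-memory BFGS (L-BFGS) trust-region methods for linear equality constraints, assuming that the eigenvalues of the quasi-Newton matrices are bounded away from zero and infinity. We require only a bound on the product of the largest eigenvalue and the curvature along the preceding step. This condition does not restrict how fast the matrices grow. For the $\ell_2$-norm method with a positive acceptance threshold, and a continuously differentiable objective that is bounded below, the projected gradient norms have lower limit zero whenever the steps tend to zero. Under a further summability condition, which the eigenvalue bounds imply, every limit point is critical. If the objective is twice continuously differentiable and strictly convex on the feasible set, with a bounded level set, then this method converges with no hypothesis on the matrices or the steps, and we give an iteration bound. The convergence statements extend to the shape-changing-norm method under an additional curvature condition. Examples show that the condition on the steps and the positive threshold cannot be removed in general.

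**Keywords** Linear Equality Constraints · L-BFGS · Trust-Region Algorithm · Global Convergence · Unbounded Hessian Approximations · Shape-Changing Norm

## 1 Introduction

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad Ax=b, \tag{1}$$

where $f$ is continuously differentiable and $A\in\mathbb R^{m\times n}$ has rank $m$. Let $\mathcal F$ be the feasible set, $\mathcal N$ the null space of $A$, and $P$ the orthogonal projection onto $\mathcal N$. A feasible point $x$ is first-order critical if $P\nabla f(x)=0$.

Brust, Marcia, and Petra [1] proposed two L-BFGS trust-region methods for (1). Their Algorithm 1 uses the $\ell_2$-norm, and their Algorithm 2 uses a shape-changing norm. Their convergence theorem [1, Theorem 2] states that all limit points are critical, provided that the eigenvalues of the quasi-Newton matrices $B_k$ stay in an interval $[c_l,c_u]\subset(0,\infty)$. The objective is assumed to be twice continuously differentiable and bounded below, with Hessian bounded above.

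The eigenvalue hypothesis can fail on simple problems. The initial matrix of the L-BFGS recursion is scaled with the full gradient difference, including its component normal to $\mathcal F$, and convexity on $\mathcal F$ does not control that component. Section 5.1 gives a polynomial, strictly convex on $\mathcal F$, for which the matrices grow exponentially even after restriction to $\mathcal N$.

### 1.1 Existing results

The standard theory of Conn, Gould, and Toint [5] needs only an upper bound on $\|B_k\|$. Powell [15] showed that linear growth still gives gradient norms with lower limit zero, and Toint [18] extended this to conditions of the form

$$\sum_k\Big(1+\max_{j\le k}\|B_j\|\Big)^{-1}=\infty. \tag{2}$$

Rieussec and Bastin [16] use (2) for a large class of radius updates. Complexity bounds under at most linear growth are given in [9,12], and [8] treats matrices bounded in terms of the gradient norm. These results do not cover exponential growth along a bounded run.

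Other approaches modify the matrices. Burdakov, Gong, Zikrin, and Yuan [4] keep them bounded by skipping updates. Mannel [13] screens the stored pairs and restricts the scaling in a line-search method. For (1), a reduced compact representation is developed in [2], and Jin and Yu [11] obtain rates for full-memory BFGS with a line search under strong convexity or self-concordance assumptions.

The work closest to our argument concerns line searches. Shanno [17] showed that his memoryless quasi-Newton method cannot converge to a non-critical point. The principle that short steps pull the next direction toward the negative gradient also underlies the analysis of conjugate-gradient methods by Gilbert and Nocedal [10]. We prove a trust-region counterpart of this principle, in which no line-search condition is available.

### 1.2 Paper contribution

Let $\beta_k$ be the largest eigenvalue of $PB_kP$, and let $\kappa_k$ be the curvature of $B_{k+1}$ along the step $s_k$. We replace the eigenvalue hypothesis by a bound on $\beta_{k+1}\kappa_k$. The first two results below assume a positive acceptance threshold $c_1$.

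1. For Algorithm 1, with $f$ continuously differentiable and bounded below on $\mathcal F$, the projected gradient norms have lower limit zero if $s_k\to0$. They tend to zero under an additional summability condition (Theorem 1). The same holds for Algorithm 2 if the curvature along each step is not too small relative to its slope. For $c_1>0$ this contains [1, Theorem 2] for both algorithms, and it covers runs on which (2) fails.
2. If $f$ is twice continuously differentiable and strictly convex on $\mathcal F$, with a bounded level set, then Algorithm 1 converges to the solution for every memory size. Nothing is assumed about the matrices or the steps, and we give an explicit iteration bound (Theorem 2).
3. Both algorithms can fail if the condition $s_k\to0$ is dropped (Proposition 1). They can also fail with bounded eigenvalues if $c_1=0$, a value allowed in [1] (Proposition 2). Thus [1, Theorem 2] itself requires $c_1>0$.

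For general nonconvex objectives and more than one stored pair, the product bound remains a hypothesis. With a Lipschitz gradient and the standard scaling, it holds whenever the scaling parameter never *drops* by an unbounded factor.

### 1.3 Outline

Section 2 recalls the matrices and the algorithms. Section 3 introduces the product bound and verifies it for L-BFGS in three cases. Section 4 proves the convergence results. Section 5 presents three examples, and Section 6 concludes. Appendix A collects the notation.

## 2 Background

Throughout, $\|\cdot\|$ is the Euclidean norm, and

$$f_k=f(x_k),\quad g_k=\nabla f(x_k),\quad \pi_k=\|Pg_k\|,$$

$$s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad z_k=Py_k.$$

The point $x_0$ is feasible and all steps lie in $\mathcal N$.

### 2.1 Limited-memory quasi-Newton matrices

Let $B_0=\gamma_0I$ with $\gamma_0>0$, and fix a memory size $l\ge1$. If $s_k^Ty_k>0$, the pair $(s_k,y_k)$ is stored. The matrix $B_{k+1}$ is then obtained from $\gamma_{k+1}I$ by applying

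$$B\ \mapsto\ B-\frac{Bs_js_j^TB}{s_j^TBs_j}+\frac{y_jy_j^T}{s_j^Ty_j} \tag{3}$$

for the most recent stored pairs, at most $l$ of them, oldest first. It is positive definite and satisfies the secant equation $B_{k+1}s_k=y_k$.

The *standard scaling* is $\gamma_{k+1}=\|y_k\|^2/s_k^Ty_k$, as in [1, Sec. 2.1]. The algorithm listings of [1] print $\|s_k\|^2/s_k^Ty_k$ instead. To cover both, we allow any choice with

$$0<\gamma_{k+1}\le \max\{\|y_k\|^2,\|s_k\|^2\}/s_k^Ty_k. \tag{4}$$

The case $s_k^Ty_k\le0$ is excluded in [1] by the eigenvalue hypothesis. To make the methods well defined without it, we clear the memory in this case and set $B_{k+1}=\gamma_0I$. Such a restart never occurs if $f$ is strictly convex on $\mathcal F$, nor in the examples of Section 5.

Since $s_j\in\mathcal N$, formula (3) shows that the restriction of $PB_kP$ to $\mathcal N$ is the L-BFGS matrix of the pairs $(s_j,z_j)$ with the same $\gamma_k$ (cf. [2]).

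### 2.2 Trust-region methods

Define

$$Q_k(s)=g_k^Ts+\tfrac12s^TB_ks,\qquad \rho_k(s)=\frac{f_k-f(x_k+s)}{-Q_k(s)},$$

and let $s_k^e$ be the minimizer of $Q_k$ on $\mathcal N$. The trust region is defined by a norm $|\cdot|_k$ with

$$|s|_k\le\|s\|\le\nu|s|_k\qquad(s\in\mathcal N). \tag{5}$$

Algorithm 1 uses the Euclidean norm, so $\nu=1$. Algorithm 2 splits $s\in\mathcal N$ into at most $2l+1$ orthogonal components and takes the largest of their lengths, so $\nu=\sqrt{2l+1}$. We use no other property of this norm.

The parameters satisfy $0\le c_1\le c_2<1$ and $0<c_3,c_4,c_5,c_6<1<c_7$, and $\Delta_0>0$. Iteration $k$ of either algorithm is as follows.

> **Step 1.** Set $\Delta=\Delta_k$. If $\|s_k^e\|\le\Delta$ and $\rho_k(s_k^e)>c_1$, set $s=s_k^e$ and go to Step 3.
>
> **Step 2.** Let $s$ minimize $Q_k$ on $\{s\in\mathcal N:|s|_k\le\Delta\}$. If $\rho_k(s)\le c_2$, replace $\Delta$ by $\min\{c_3|s|_k,c_4\Delta\}$. If $\rho_k(s)\le c_1$, repeat Step 2.
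>
> **Step 3.** Set $s_k=s$ and $x_{k+1}=x_k+s$. If $c_5\Delta\le|s|_k$ and $\rho_k(s)\ge c_6$, set $\Delta_{k+1}=c_7\Delta$. Otherwise set $\Delta_{k+1}=\Delta$. Form $B_{k+1}$.

As in the analysis of [1], the subproblems are solved exactly. We omit the stopping tolerance, and the asymptotic statements concern runs with $\pi_k>0$ for all $k$.

A *trial step* is any $s$ for which $\rho_k(s)$ is evaluated. Every trial step minimizes $Q_k$ on the current trust region. It either equals $s_k^e$ or lies on the boundary of that region.

## 3 The Curvature-Product Bound

### 3.1 Assumptions

Recall that $\beta_k=\|PB_kP\|$, and define

$$\kappa_k=\frac{s_k^TB_{k+1}s_k}{\|s_k\|^2},\qquad \zeta_k=\frac{\|z_k\|^2}{s_k^TB_{k+1}s_k},\qquad \theta_k(s)=-\frac{g_k^Ts}{\|s\|}.$$

We call $\theta_k(s)$ the *slope* of $s$ and write $\theta_k=\theta_k(s_k)$. The following assumptions do not require $B_k$ to be an L-BFGS matrix.

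**A.** The function $f$ is continuously differentiable and bounded below on $\mathcal F$, and $c_1>0$.

**B.** Each $B_k$ is symmetric positive definite, and $s_k^Ty_k\le s_k^TB_{k+1}s_k$.

**C.** There is an $M>0$ such that $\beta_{k+1}\kappa_k\le M^2$ and $\|z_k\|\le M\|s_k\|$ for all $k$.

**D.** (Algorithm 2 only.) There is a $c_0>0$ such that $\kappa_k\ge c_0\min\{\theta_k,1\}$ for all $k$.

Under the secant equation, the inequality in B is an equality. The second inequality in C then follows from the first, because $\|PB_{k+1}s_k\|^2\le\beta_{k+1}\kappa_k\|s_k\|^2$.

### 3.2 The product bound for L-BFGS matrices

The scaling parameter can be large only when the latest curvature is small. The next lemma makes this precise.

**Lemma 1** *Let $B_k$ be as in Sec. 2.1, and suppose that $\|y_k\|\le L\|s_k\|$ for all $k$, where $L\ge\max\{1,\gamma_0\}$. Then Assumption B holds, and Assumption C holds in each of the following cases:*

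*(i) $l=1$, with $M^2=2L^2$;*

*(ii) $\zeta_j\le\Lambda$ for all stored pairs, with $M^2=L^2+l\Lambda L$;*

*(iii) the scaling is standard, and $1+\gamma_k\le C(1+\gamma_{k+1})$ for all $k$ and some $C\ge1$.*

*Proof* We take $M\ge L$ in all cases, so $\|z_k\|\le M\|s_k\|$. After a restart, $s_k^Ty_k\le0<s_k^TB_{k+1}s_k$ and $\beta_{k+1}\kappa_k=\gamma_0^2\le L^2$.

Otherwise the secant equation holds, so $\kappa_k\le L$, and (4) gives $\gamma_{k+1}\kappa_k\le L^2$. Dropping the negative terms in (3) gives $\beta_{k+1}\le\gamma_{k+1}+\sum_j\zeta_j$, where $j$ runs over the pairs in memory. Hence

$$\beta_{k+1}\kappa_k\le L^2+\sum_j\zeta_j\kappa_k .$$

Case (i) follows from $\zeta_k\kappa_k=\|z_k\|^2/\|s_k\|^2\le L^2$, and case (ii) follows from $\kappa_k\le L$. In case (iii), $\zeta_j\le\gamma_{j+1}\le C^{l-1}(1+\gamma_{k+1})$, so $\zeta_j\kappa_k\le C^{l-1}(L+L^2)$. □

Case (iii) includes every nondecreasing sequence $\gamma_k$, whatever its rate of growth.

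## 4 Convergence Analysis

The usual sufficient decrease estimate deteriorates as $\|B_k\|$ grows. We track the slopes instead, and show that a small slope must increase while the steps are short and the projected gradient is not small.

### 4.1 The slope of a trial step

**Lemma 2** *If $B_k$ is positive definite, every trial step $s$ of iteration $k$ satisfies*

$$s^TB_ks\le\theta_k(s)\|s\|,\qquad \tfrac12\theta_k(s)\|s\|\le-Q_k(s)\le\theta_k(s)\|s\|, \tag{6}$$

$$\pi_k\le\nu\,\theta_k(s)+\big(\beta_k\,s^TB_ks\big)^{1/2}. \tag{7}$$

*Proof* Let $\Delta$ be the current radius and $v=P(g_k+B_ks)$. Optimality gives $v^T(p-s)\ge0$ for all $p\in\mathcal N$ with $|p|_k\le\Delta$. Taking $p=0$ gives the first inequality in (6), and the other two follow from it and $s^TB_ks\ge0$.

If $v\ne0$, then $p=-\Delta v/\|v\|$ is admissible by (5). Therefore

$$\Delta\|v\|\le-v^Ts\le\theta_k(s)\|s\|\le\nu\,\theta_k(s)\Delta .$$

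Now (7) follows from $\pi_k\le\|v\|+\|PB_ks\|$ and $\|PB_ks\|^2\le\beta_ks^TB_ks$. □

For fixed $k$, (7) bounds the slopes of short trial steps away from zero. Then (6) gives $\liminf\rho_k(s)\ge1$ as $\Delta\to0$, so Step 2 terminates. Also by (6), $\theta_k>0$ and

$$f_k-f_{k+1}\ge\tfrac12c_1\theta_k\|s_k\|. \tag{8}$$

Assumption B links consecutive iterations. With $\hat s_k=s_k/\|s_k\|$,

$$-g_{k+1}^T\hat s_k=\theta_k-y_k^T\hat s_k\ge\theta_k-\kappa_k\|s_k\|. \tag{9}$$

The left-hand side equals $\hat s_k^TB_{k+1}s_{k+1}^e$, which is at most $(\kappa_k\beta_{k+1})^{1/2}\|s_{k+1}^e\|$. Under Assumptions B and C we therefore have

$$M\|s_{k+1}^e\|\ge\theta_k-\kappa_k\|s_k\|. \tag{10}$$

Moreover $\kappa_k\le M$, since $\kappa_k\le\beta_{k+1}$.

### 4.2 Slope growth with the $\ell_2$-norm minimizer

**Lemma 3** *Consider Algorithm 1 under Assumptions B and C. Given $\epsilon>0$, set*

$$r=\frac{\epsilon}{4M},\qquad\alpha=r^2,\qquad\bar\theta=\frac\epsilon2 .$$

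*If $\pi_{k+1}\ge\epsilon$ and $\|s_k\|\le r$, then every trial step $s$ of iteration $k+1$ with $\|s\|\le r$ satisfies*

$$\theta_{k+1}(s)\ge\min\Big\{\bar\theta,\ \theta_k+\frac{\alpha\kappa_k}{\|s\|}\Big\}. \tag{11}$$

*Proof* Write $B=B_{k+1}$, $t=\|s\|$, and $X=(s^TBs/\kappa_k)^{1/2}$. There is a multiplier $\sigma\ge0$ with $P(g_{k+1}+Bs+\sigma s)=0$. Taking the inner product with $s/t$ gives

$$\theta_{k+1}(s)=\kappa_kX^2/t+\sigma t .$$

Taking the inner product with $\hat s_k$, and using (9) and the Cauchy–Schwarz inequality, gives

$$\theta_k-\kappa_k\|s_k\|\le\hat s_k^TBs+\sigma\hat s_k^Ts\le\kappa_kX+\sigma t .$$

Subtraction eliminates the multiplier:

$$\theta_{k+1}(s)-\theta_k\ge\frac{\kappa_k}{t}\big(X^2-tX-t\|s_k\|\big)\ge\frac{\kappa_k}{t}\big(X^2-rX-r^2\big).$$

Suppose that $\theta_{k+1}(s)<\epsilon/2$. Then (7) gives $\epsilon/2\le(\beta_{k+1}\kappa_k)^{1/2}X\le MX$. Thus $X\ge2r$, and $X^2-rX-r^2\ge r^2$. □

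### 4.3 Slope growth with the shape-changing-norm minimizer

The shape-changing subproblem has one multiplier for each component, so the cancellation above is not available. Assumption D takes its place.

**Lemma 4** *For Algorithm 2 under Assumptions B, C, and D, the statement of Lemma 3 holds with*

$$\alpha=\frac{\epsilon^2}{8M^2},\qquad r=c_0\alpha,\qquad\bar\theta=\min\Big\{1,\frac{\epsilon}{2\nu}\Big\}.$$

*Proof* Suppose that $\theta_{k+1}(s)<\bar\theta$. By (7) and (6), $\epsilon^2/4\le\beta_{k+1}\theta_{k+1}(s)\|s\|$. Assumption C then gives $\theta_{k+1}(s)\ge2\alpha\kappa_k/\|s\|$. By Assumption D, $\alpha\kappa_k/\|s\|\ge\kappa_k/c_0\ge\min\{\theta_k,1\}$. Hence

$$\theta_{k+1}(s)\ge\min\{\theta_k,1\}+\alpha\kappa_k/\|s\| .$$

The left-hand side is less than one, so the minimum equals $\theta_k$. □

### 4.4 Convergence

**Theorem 1** *Consider Algorithm 1 under Assumptions A–C, or Algorithm 2 under Assumptions A–D.*

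*(a) If $s_k\to0$, then $\liminf\pi_k=0$. For Algorithm 1, more generally,*

$$\liminf_{k\to\infty}\pi_k\le4M\limsup_{k\to\infty}\|s_k\|. \tag{12}$$

*(b) If $s_k\to0$ and*

$$\sum_k\zeta_k\|s_k\|^2\|s_{k+1}\|<\infty, \tag{13}$$

*then $\pi_k\to0$, and every limit point of $\{x_k\}$ is first-order critical. In particular, this holds if $\zeta_k$ is bounded and $\sum_k\|s_k\|^3<\infty$.*

*Proof* (a) If either assertion fails, there are $\epsilon>0$ and $k_0$ such that $\pi_k\ge\epsilon$ and $\|s_k\|\le r$ for all $k\ge k_0$. Here $r$ is given by Lemma 3 or Lemma 4. Let $\underline\theta=\min\{\bar\theta,\theta_{k_0}\}>0$. By (11) and induction, at every iteration $k>k_0$, each trial step of length at most $r$ has slope at least $\underline\theta$. This includes the accepted step. By (8), $\sum\|s_k\|<\infty$, so the iterates converge.

Since $\nabla f$ is continuous at their limit, there are $k_1>k_0$ and $t_*\in(0,r]$ such that

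$$f(x_k+s)-f_k-g_k^Ts\le\tfrac12(1-c_2)\underline\theta\,\|s\|\qquad(k\ge k_1,\ \|s\|\le t_*).$$

By (6), trial steps of length at most $t_*$ then have $\rho_k(s)\ge(1+c_2)/2>c_2$. From iteration $k_1$ on, the radius is therefore reduced only after a trial step with $\Delta\ge|s|_k>t_*/\nu$. It never falls below

$$\min\big\{\Delta_{k_1},\ \min(c_3,c_4)\,t_*/\nu\big\}.$$

Because $s_k\to0$, the accepted steps are eventually interior, so $s_k=s_k^e$ for large $k$. Then (10) gives $\underline\theta\le M(\|s_k\|+\|s_{k+1}\|)\to0$, a contradiction.

(b) Suppose that $\limsup\pi_k>2\epsilon>0$, and let $r,\alpha,\bar\theta$ correspond to $\epsilon$. Choose $i$ such that $\pi_i\ge2\epsilon$ and $\|s_k\|\le r$ for all $k\ge i$. By (a), there is a first $j\ge i$ with $\pi_{j+1}<\epsilon$. Then

$$\epsilon\le\sum_{k=i}^j\|z_k\|. \tag{14}$$

Inequality (11) applies to $s=s_{k+1}$ for $i\le k<j$. Let $h$ be the first index in $[i,j]$ with $\theta_h\ge\bar\theta$, and let $h=j+1$ if there is none. We split the sum in (14) into three parts, some of which may be empty.

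For $h\le k\le j$, (11) gives $\theta_k\ge\bar\theta$. With $f_\infty=\lim f_k$, Assumption C and (8) yield

$$\sum_{k=h}^j\|z_k\|\le\frac{2M(f_i-f_\infty)}{c_1\bar\theta}.$$

For $i\le k\le h-2$, we have $\theta_{k+1}<\bar\theta$, so (11) gives $\alpha\kappa_k/\|s_{k+1}\|\le\theta_{k+1}-\theta_k$. These differences sum to at most $\bar\theta$. Since $\|z_k\|^2=\zeta_k\kappa_k\|s_k\|^2$, the Cauchy–Schwarz inequality yields

$$\sum_{k=i}^{h-2}\|z_k\|\le\Big(\frac{\bar\theta}{\alpha}\Big)^{1/2}\Big(\sum_{k\ge i}\zeta_k\|s_k\|^2\|s_{k+1}\|\Big)^{1/2}.$$

The remaining term, with $k=h-1\ge i$, is at most $M\sup_{k\ge i}\|s_k\|$.

All three bounds tend to zero as $i\to\infty$. Since $i$ can be taken arbitrarily large, this contradicts (14). The last assertion follows from $\|s_k\|^2\|s_{k+1}\|\le\|s_k\|^3+\|s_{k+1}\|^3$. □

To recover [1, Theorem 2] for $c_1>0$, suppose that the secant equation holds and all eigenvalues lie in $[c_l,c_u]$. Then C holds with $M=c_u$, D holds with $c_0=c_l$, and $\zeta_k\le c_u$. By (6) and (8), $f_k-f_{k+1}\ge\frac12c_1c_l\|s_k\|^2$. Hence $\sum\|s_k\|^2<\infty$, and part (b) applies.

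Lemma 1 and part (a) give the following statement for nonconvex objectives.

**Corollary 1** *Let Assumption A hold, and let $\nabla f$ be Lipschitz continuous on $\mathcal F$. In each case of Lemma 1, Algorithm 1 satisfies (12) and so cannot converge to a non-critical point.*

### 4.5 Objectives that are convex on the feasible set

We now derive the hypotheses of Theorem 1 from properties of $f$. Suppose that $f$ is twice continuously differentiable and that the level set $\mathcal L=\{x\in\mathcal F:f(x)\le f_0\}$ is bounded. Let $L\ge\max\{1,\gamma_0\}$ bound $\|\nabla^2f\|$ at all feasible points within distance one of $\mathcal L$. Set $M=\sqrt{l+1}\,L$, and let $f_*$ be the optimal value of (1).

**Theorem 2** *In this setting, let $f$ be convex on $\mathcal F$, let $c_1>0$, and let $B_k$ be the L-BFGS matrices of Sec. 2.1.*

*(a) Suppose that $f$ is not constant on any nondegenerate segment of non-optimal feasible points. Then Algorithm 1 gives $f_k\to f_*$ and $\pi_k\to0$. If $f$ is strictly convex on $\mathcal F$, the iterates converge to the solution. The same conclusions hold for Algorithm 2 under Assumption D.*

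*(b) Let $f$ be strictly convex on $\mathcal F$, let $\epsilon\in(0,1]$, and set $r=\epsilon/(4M)$. Choose $\mu\in(0,L/2]$ such that*

$$f(x')-f(x)-\nabla f(x)^T(x'-x)\ge\mu\|x'-x\|^2\quad\text{for }x,x'\in\mathcal L,\ \|x'-x\|\ge r. \tag{15}$$

*If Algorithm 1 has $\pi_k\ge\epsilon$ for $0\le k<T$, then*

$$T\le\frac{2(f_0-f_*)}{c_1\,\mu r\,\underline\Delta},\qquad \underline\Delta=\min\Big\{\Delta_0,\ \min(c_3,c_4)\frac{(1-c_2)\mu r}{2M}\Big\}. \tag{16}$$

A constant $\mu$ as in (15) exists by compactness and strict convexity.

*Proof* We have $z_k=G_ks_k$, where $G_k=\int_0^1P\nabla^2f(x_k+ts_k)P\,dt$ satisfies $0\preceq G_k\preceq LI$. Hence $\|z_k\|^2\le Ls_k^Ty_k$. By Lemma 1(ii) with $\Lambda=L$, Assumptions B and C hold with the stated $M$. Assumption A holds because $\mathcal L$ is compact.

(a) Suppose that $f_\infty=\lim f_k>f_*$. Convexity gives $\pi_k\ge(f_\infty-f_*)/\operatorname{diam}\mathcal L$, so $s_k\not\to0$ by Theorem 1(a). Along a subsequence, $x_k\to x$ and $x_{k+1}\to x'$ with $x'\ne x$. By (8), $g_k^Ts_k\to0$. Therefore

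$$f(x)=f(x')=f_\infty,\qquad\nabla f(x)^T(x'-x)=0 .$$

By convexity, $f$ equals $f_\infty$ on the segment $[x,x']$, contrary to the hypothesis. Hence $f_k\to f_*$. The other assertions follow from the compactness of $\mathcal L$.

(b) Note that $\mu r\le\epsilon/8$. If $\|s_k\|>r$, then (15), applied in both directions, and $f_{k+1}\le f_k$ give

$$\theta_k\ge\mu r,\qquad\kappa_k\ge2\mu. \tag{17}$$

We claim that for $k<T$, every trial step of length at most $r$ has slope at least $\mu r$. Together with (17), this gives $\theta_k\ge\mu r$. For $k=0$, every trial step has slope $\pi_0$. For $k\ge1$ and $\|s_{k-1}\|\le r$, the claim follows from Lemma 3 and induction. If $\|s_{k-1}\|>r$, then $\beta_k\le M^2/(2\mu)$ by (17). In this case either $\theta_k(s)\ge\epsilon/2$, or (6) and (7) give $\epsilon^2/4\le\beta_k\theta_k(s)r$, whence $\theta_k(s)\ge8\mu r$. This proves the claim.

Next we show that $\|s_k^e\|\ge\mu r/(2M)$ for $k<T$. We always have $\|s_k^e\|\ge\epsilon/\beta_k$. This is at least $\epsilon/M$ if $k=0$, and at least $2\mu r/M$ if $\kappa_{k-1}\ge\mu/2$. If $\kappa_{k-1}<\mu/2$, then $\|s_{k-1}\|\le r$ by (17), and (10) gives $M\|s_k^e\|\ge\mu r/2$.

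Finally, let $t_*=(1-c_2)\mu r/(2M)$, so that $t_*\le r\le1$. By the claim and (6), a trial step with $\|s\|\le t_*$ has

$$\rho_k(s)\ge1-\frac{L\|s\|}{2\mu r}>c_2 .$$

The radius therefore stays at least $\underline\Delta$. Each accepted step is either $s_k^e$ or a boundary step, so $\|s_k\|\ge\underline\Delta$. Summing (8) over $k<T$ gives (16). □

If the left-hand side of (15) is at least $c\|x'-x\|^p$ on $\mathcal L$, with $c>0$ and $p\ge2$, then (16) is $O(\epsilon^{-2(p-1)})$.

Theorem 2 allows the reduced Hessian to be singular at non-optimal points, as it is for a sum of fourth powers. This is the case in which $\gamma_k$ has no a priori bound even away from the solution.

## 5 Examples

The examples use the standard scaling and the initialization of [1], namely $\gamma_0=\pi_0$ and $\Delta_0=\|x_0\|$. In each of them Step 1 always accepts $s_k^e$. The radius therefore never decreases, and the two algorithms generate the same iterates. To obtain $n\gg l$, append variables $x'$ that start at zero and add $\frac12\|x'\|^2$ to $f$.

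### 5.1 Example I: exponential growth

Consider

$$f(u,w,v)=\tfrac14(u^4+w^4)+uv\quad\text{subject to}\quad v=0 .$$

By Theorem 2, Algorithm 1 with $c_1>0$ solves this problem from every feasible starting point.

Let $q\in(0,1)$ satisfy $q^3+q^2=1$, and start from $(u_0,0,0)$ with $u_0=1/(1-q)$. Then $u_1=u_0-1=qu_0$. The later steps are secant steps for $u^3=0$, and $u_k=qu_{k-1}$ implies

$$u_{k+1}=u_k\,\frac{1+q}{1+q+q^2}=qu_k .$$

Each step has length at most $1<\Delta_0$ and ratio $\rho_k=(2+q)/2>1$, so it is accepted.

Here $\kappa_k=\zeta_k=(1+q+q^2)u_k^2$ and $\theta_k=u_k^3$, so all hypotheses of Theorem 1(b), including D, are satisfied. On the other hand, $(0,1,0)^T\in\mathcal N$ is an eigenvector of $B_{k+1}$ with eigenvalue

$$\gamma_{k+1}\ge1/\kappa_k\ge q^{-2k}/(3u_0^2),$$

while $\kappa_k\to0$. Both eigenvalue bounds of [1] fail, and so does (2), even on $\mathcal N$.

### 5.2 Example II: steps that do not tend to zero

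We prescribe a nearly periodic run and then interpolate an objective. This strategy comes from the line-search counterexamples of Powell [14] and Dai [6]; see also Diao [7]. In our example the failure is caused by the component of $y_k$ normal to the feasible set.

**Proposition 1** *For every $l\ge1$ there is a problem (1) with $n=3$ and $m=1$, and a feasible starting point, with the following properties. The objective is $C^\infty$, with bounded Hessian and compact level sets. For all parameters with $c_1>0$, both algorithms satisfy Assumptions A–D and (13), but $\pi_k\ge1$ for all $k$.*

*Proof* The variables are $(u,w,v)$ and the constraint is $v=0$. We identify $\mathcal N$ with the $(u,w)$-plane.

*The run.* Let $\bar u_k$ repeat the values $0,1,3,2$, and set

$$u_k=\bar u_k+\frac1{k+100},\qquad d_k=u_{k+1}-u_k,\qquad\tau_k=\frac{d_{k+1}}{d_k},\qquad\omega_k=\frac{\tau_k^2}{1+\tau_k}.$$

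For even $k$, the numbers $\tau_k$ and $\omega_k$ are within $0.01$ of $2$ and $4/3$. For odd $k$, they are within $0.01$ of $-1/2$ and $1/2$.

We construct steps $s_k=(d_k,h_k)$ and gradients $g_k=(p_k,1,Ku_k)$, with $K$ chosen below. Let $h_0=-(1-d_0^2)^{1/2}$ and $p_0=d_0/h_0$, so that $s_0=-Pg_0/\pi_0$. Given $a_k=-g_k^Ts_k>0$, define

$$t_k=\frac{a_k}{1+\tau_k}>0,\qquad p_{k+1}=p_k+\frac{t_k}{d_k}.$$

Then $y_k=(t_k/d_k,0,Kd_k)$, $s_k^Ty_k=t_k$, and $g_{k+1}^Ts_k=-\tau_kt_k$. Let $s_{k+1}$ be the equality-constrained step computed from these data. We must check that its first component is $d_{k+1}$.

Put $\eta_j=h_j/d_j$, $n_j=(-\eta_j,1)^T$, and $e=(0,1)^T$. Since $I-z_js_j^T/t_j=n_je^T$, the inverse form of (3) on $\mathcal N$ is

$$H\mapsto(n_j^THn_j)\,ee^T+s_js_j^T/t_j .$$

The reduced inverse matrix at iteration $k+1$ is therefore $s_ks_k^T/t_k+D_kee^T$, where

$$D_k=\frac{1+\eta_i^2}{\gamma_{k+1}}+\sum_{j=i}^{k-1}\frac{(s_j^Tn_{j+1})^2}{t_j},\qquad i=\max\{0,k-l+1\}. \tag{18}$$

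With $E_k=\tau_k^2t_k=\omega_ka_k$, it follows that

$$s_{k+1}=\tau_ks_k-D_ke,\qquad a_{k+1}=E_k+D_k,\qquad\eta_{k+1}=\eta_k-D_k/d_{k+1}. \tag{19}$$

The first component of $s_{k+1}$ is indeed $d_{k+1}$, and $a_{k+1}>0$. Moreover, $s_{j+1}^Tn_{j+1}=0$ and (19) give $\tau_js_j^Tn_{j+1}=D_j$. The terms of the sum in (18) thus equal $D_j^2/E_j$.

*Estimates.* The numbers $a_0$ and $\eta_0$ do not depend on $K$. Set

$$\xi=\frac{3^{-l}}{100},\qquad\bar\eta=|\eta_0|+20a_0,\qquad K^2=\frac{4(1+\bar\eta^2)}{\xi}.$$

We prove by induction that $D_k\le\xi E_k$. Suppose this holds for all $j<k$. For such $j$, (19) gives $a_{j+1}\le1.4a_j$ if $j$ is even and $a_{j+1}\le0.55a_j$ if $j$ is odd. It also gives $|\eta_{j+1}-\eta_j|\le a_j$. Hence

$$a_j\le2(0.9)^ja_0,\qquad|\eta_j|\le\bar\eta\qquad(j\le k). \tag{20}$$

Furthermore $E_{j+1}\ge\omega_{j+1}E_j\ge E_j/3$, and

$$\frac1{\gamma_{k+1}}\le\frac{t_k}{K^2d_k^2}=\frac{E_k}{K^2d_{k+1}^2}\le\frac{2E_k}{K^2}.$$

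By (18),

$$\frac{D_k}{E_k}\le\frac{2(1+\bar\eta^2)}{K^2}+\xi^2\sum_{j=1}^{l-1}3^j\le\xi .$$

This completes the induction. Thus (20) holds for all $j$, and the steps are bounded.

*The objective.* The data above do not depend on $w_0$. Choose $w_0\ge\sup_k\|s_k\|$, and set $w_{k+1}=w_k+h_k$ and $x_k=(u_k,w_k,0)$. By (20), $p_k$ has a limit $p_\infty$, with $p_k-p_\infty=O(0.9^k)$. The numbers $\lambda_k=p_\infty u_k+w_k$ satisfy

$$\lambda_{k+1}-\lambda_k=(p_\infty-p_k)d_k-a_k=O(0.9^k).$$

They converge to some $\lambda_\infty$, so the points $x_k$ are bounded. Let

$$\phi_k=\lambda_\infty-\lambda_k+\tfrac12\sum_{j\ge k}a_j=O(0.9^k).$$

Take a smooth function $\chi$, supported in $(-1,1)$ and equal to one near zero, and define

$$\phi(u)=\sum_{k\ge0}\chi\big((k+100)^2(u-u_k)\big)\,\big[\phi_k+(p_k-p_\infty)(u-u_k)\big].$$

The coefficients decay geometrically, so this series and all its termwise derivatives converge uniformly. The distance from $u_k$ to any other $u_j$ is at least $(k+100)^{-2}$. Hence $\phi(u_k)=\phi_k$ and $\phi'(u_k)=p_k-p_\infty$.

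Let $f=p_\infty u+w+\phi(u)+Kuv$ on a ball that contains all $x_k$ in its interior, and join it smoothly to $\|x\|^2$ outside a larger ball. Then $\nabla f(x_k)=g_k$ and $f_k-f_{k+1}=a_k/2=-Q_k(s_k)$. Every step has $\rho_k=1$ and length at most $\Delta_0$, so Step 1 accepts it. Clearly $\pi_k\ge1$.

Finally, $\zeta_k=t_k/d_k^2=O(0.9^k)$. This gives (13) and, by Lemma 1(ii), Assumptions B and C. Assumption D holds because $\kappa_k/\theta_k=1/((1+\tau_k)\|s_k\|)$ is bounded away from zero. □

### 5.3 Example III: a zero acceptance threshold

Yuan [19] showed that a trust-region method that accepts every decrease can have non-critical limit points. The present algorithms do not reduce the radius after an acceptance in Step 1, and with $c_1=0$ they can have no critical limit point at all. We perturb the four-point secant cycle used by Burdakov, Dai, and Huang [3].

**Proposition 2** *Let $c_1=0$ and $l\ge1$. There is a problem (1), with a bounded $C^\infty$ objective whose Hessian is bounded, and a feasible starting point with the following properties. Both algorithms generate bounded iterates, the eigenvalues of $B_k$ are bounded away from zero and infinity, and $\inf_k\pi_k>0$.*

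*Proof* We take $f(u,v)=F(u)$ with the constraint $v=0$. Write $p_k=F'(u_k)$ and $d_k=u_{k+1}-u_k$. As long as the curvatures $\kappa_k=(p_{k+1}-p_k)/d_k$ are positive, $B_{k+1}=\kappa_kI$. The step equation $d_{k+1}=-p_{k+1}/\kappa_k$ holds if

$$\frac{p_{k+1}}{p_k}=\frac{d_{k+1}}{d_k+d_{k+1}}. \tag{21}$$

Let $\varphi=(1+\sqrt5)/2$. The 4-periodic sequences

$$\bar u_k:\ 0,\ 1,\ 1+\varphi,\ \varphi,\qquad\qquad\bar p_k:\ -1,\ -1/\varphi,\ 1,\ 1/\varphi$$

satisfy (21). Their curvatures alternate between $\varphi^{-2}$ and $1$.

For small $\varepsilon_0>0$, put $\varepsilon_k=2^{-k}\varepsilon_0$ and $u_k=\bar u_k+\varepsilon_k/\bar p_k$. The right-hand side of (21) then equals $R_k(\varepsilon_k)$, where $R_k$ is a rational function that depends only on $k\bmod4$, and $R_k(0)=\bar p_{k+1}/\bar p_k\neq0$. The products

$$\Pi_k(t)=\prod_{j\ge0}\frac{R_{k+j}(0)}{R_{k+j}(2^{-j}t)}$$

converge uniformly on a complex neighborhood of zero. They are analytic there, depend only on $k\bmod4$, and satisfy $\Pi_k(0)=1$. By construction, $p_k=\bar p_k\Pi_k(\varepsilon_k)$ satisfies (21).

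Define $F$ near the four distinct points $\bar u_k$ by

$$F(\bar u_k+t/\bar p_k)=\int_0^t\Pi_k(t')\,dt',$$

and extend it to a smooth function with compact support. For small $\varepsilon_0$ we have $F'(u_k)=p_k$, the values $F(u_k)$ decrease strictly, and the curvatures stay close to $\varphi^{-2}$ and $1$.

It remains to match the initialization. Replace $F(u)$ by $F(u_0+d_0(u-2))$ and start at $(2,0)$. This preserves (21) and makes the first step equal to one. For small $\varepsilon_0$, all steps are shorter than $\Delta_0=2$. Each of them decreases $f$, so Step 1 accepts it. The gradients stay bounded away from zero. □

## 6 Conclusion

For a positive acceptance threshold, the eigenvalue bounds in [1, Theorem 2] can be replaced by a curvature-product bound together with weaker conditions on the steps, and by Assumption D in addition for the shape-changing norm. These conditions allow the matrices to grow faster than (2) permits. For twice continuously differentiable objectives that are strictly convex on the feasible set and have a bounded level set, the $\ell_2$-norm method needs no hypothesis on its matrices or steps.

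We have not determined whether Assumption D can be removed for Algorithm 2, or whether Theorem 2(a) extends to convex objectives that are constant on a non-optimal segment.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\pi_k=\lVert Pg_k\rVert$ | criticality measure |
| $z_k=Py_k$ | projected gradient difference |
| $s_k^e$ | minimizer of $Q_k$ on $\mathcal N$ |
| $\beta_k$ | largest eigenvalue of $PB_kP$ |
| $\kappa_k=s_k^TB_{k+1}s_k/\lVert s_k\rVert^2$ | curvature along the step |
| $\zeta_k=\lVert z_k\rVert^2/s_k^TB_{k+1}s_k$ | size of the projected update term |
| $\theta_k(s)=-g_k^Ts/\lVert s\rVert$ | slope of a trial step |
| $\nu$ | norm-equivalence constant in (5) |
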